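# Asymptotically Optimal Channel State Information for Selfish Random Access in Fading Channels with Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In slotted ALOHA with capture, exact channel state information (CSI) can lower the throughput of selfish nodes. We determine what CSI they should be given in a large network. Each node sees only a possibly randomized signal about its own channel, and minimizes its transmission probability subject to a throughput demand. For $n$ nodes with equal demands, i.i.d. Rayleigh fading and capture ratio $b>1$, the largest total throughput at a Nash equilibrium, over all such signals, is
$$1-(2+o(1))\frac{\ln b}{\ln\ln n}.$$
A single signal, independent of $n$ and of the demands, attains this expansion. For small heterogeneous demands with a fixed total below one, it also yields an equilibrium with asymptotically minimum total power. Cooperative nodes with perfect CSI and equal demands have the same first-order gap if there is receiver noise, and the gap $(2+o(1))\ln b/\ln n$ if there is none. The corresponding results are proved for a class of fading laws that includes Rician, Nakagami and lognormal fading. Finally, consider a class of receivers that includes multipacket capture and finitely many rounds of interference cancellation. When individual demands are small, one randomized bit of CSI sustains at an equilibrium any total throughput below the capacity of independent cooperative access with unlimited power control.

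## I. Introduction

Jin and Kesidis [1] studied slotted ALOHA as a game in which each node adjusts its transmission probability to meet a throughput demand. Menache and Shimkin added local CSI on the collision channel [2]. They also showed that, under multipacket reception without CSI, one equilibrium is best for all nodes [3].

Hsu and Su [4] combined CSI with capture and found a Braess-like paradox. Informed nodes transmit only when their channels are strong, so their packets arrive with similar powers and capture becomes rare. The remedies named in [4] are centralized control and cooperation, and the problem of attaining the optimal performance is left open there.

For nodes that follow a prescribed rule, it is well known that spreading the received powers helps. Metzner [5] introduced power classes, and LaMaire, Krishna and Zorzi [6] optimized random power levels. Adireddy and Tong [7] showed that CSI-dependent transmission probabilities can reshape the distribution of the received power in a large network. Choi [8] combined power levels with successive interference cancellation (SIC). Shaping the distribution through transmission probabilities, however, asks a node to pass up good channel states while using worse ones. A selfish node that knows its channel will not do so.

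Selfish ALOHA nodes can be steered by prices or intervention [9]. We use information alone, as in Bayesian persuasion [10] and its application to congestion [11]. The map from the channel gain to the reported CSI is treated as a design variable. It might be built into the channel estimator of each terminal. It uses nothing about other nodes or past slots. Unlike the quantizers in [4], it may be randomized.

We solve this design problem to first order for single-packet capture. The table shows the largest total throughput of $n\to\infty$ nodes with equal demands, under Rayleigh fading and noise-free SINR capture with $b>1$. The first two rows refer to symmetric equilibria and follow from formulas in [4].

| Nodes | CSI | Total throughput |
|---|---|---|
| selfish | none | $(1+1/b)/e+o(1)$ |
| selfish | perfect | $1/e+o(1)$ |
| selfish | best possible | $1-(2+o(1))\ln b/\ln\ln n$ |
| cooperative | perfect | $1-(2+o(1))\ln b/\ln n$ |

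Power layering is due to [5], [6], and distribution shaping to [7]. Our contributions are a fixed signal that makes them an equilibrium, a matching converse over all local signals, and the sharp cooperative benchmark. We also prove that selfishness costs no capacity in the limit of small demands for a broad class of receivers.

Section II formulates the game. Section III treats single-packet capture, and Section IV treats general receivers. Section V discusses a distributed algorithm, and Section VI concludes.

## II. Problem Formulation

There are $n$ backlogged nodes that transmit at a common fixed power. Their channel power gains $X_i$ are i.i.d. over nodes and slots. The distribution function $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. Write $\bar F=1-F$, and define $Q(u)$ by $\bar F(Q(u))=u$. Some results use the following conditions.

- **(F1)** For every $\theta>1$, $\bar F(\theta x)/\bar F(x)\to0$ as $x\to\infty$.
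- **(F2)** For every $\theta>1$, $\limsup_{x\to0}F(x/\theta)/F(x)<1$.

Both hold for Rayleigh, Rician, Nakagami and lognormal fading. For Rayleigh fading, $\bar F(x)=e^{-x}$ and $Q(u)=\ln(1/u)$.

### A. Two Capture Models

Let $N\ge0$ be the noise power divided by the transmit power. Below, $j$ ranges over the other transmitting nodes.

1. *SINR capture.* The packet of node $i$ is decoded if $X_i>b(\sum_jX_j+N)$.
2. *Power capture.* It is decoded if $X_i>b\max_jX_j$. Here $b=1+\Delta$ in the notation of [4], and we set $N=0$.

Success in the first model implies success in the second. If $b>1$, only the strongest packet can be decoded.

### B. Noncooperative Game Formulation

**Definition 1.** A *CSI structure* specifies, for each node $i$, the conditional law of a signal $Z_i$ given $X_i$. The pairs $(X_i,Z_i)$ are independent over nodes and slots. A *strategy* of node $i$ is a transmission probability that depends only on the current $Z_i$.

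The nodes know the structure and randomize independently. Perfect CSI is the case $Z_i=X_i$.

Let $s_i(x)$ be the probability that node $i$ transmits given $X_i=x$. Let $\sigma_i(x)$ be the probability that such a packet is decoded, which depends only on the strategies of the other nodes. The average transmission probability and the throughput of node $i$ are
$$p_i=E[s_i(X_i)],\qquad r_i=E[s_i(X_i)\sigma_i(X_i)].$$
Node $i$ has a demand $\rho_i>0$. Throughout, $R=\sum_i\rho_i$ is the total demand, $\Lambda=\sum_ip_i$ is the total power investment, and $\delta$ is an upper bound on $\max_i\rho_i$.

### C. Nash Equilibria

**Definition 2.** A strategy profile *meets the demands* if $r_i\ge\rho_i$ for all $i$. It is a *Nash equilibrium* if, in addition, no node can meet its own demand with a smaller $p_i$ by changing its strategy.

*Remarks:*

1. At an equilibrium, $r_i=\rho_i$. Any profile that meets the demands can also be thinned to one with $r_i=\rho_i$. To see this, multiply the strategies by factors in $[0,1]$, and minimize the sum of the factors subject to the demands. No constraint is slack at the minimum, because thinning one node never hurts another.
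2. At an equilibrium,
$$p_i\,E[\sigma_i(X_i)]\le\rho_i. \tag{1}$$
Otherwise node $i$ could ignore its signal and transmit with probability $\rho_i/E[\sigma_i(X_i)]<p_i$.

Call a real signal with a continuous distribution *monotone* if the law of $X_i$ given $Z_i=z$ is stochastically nondecreasing in $z$. A *threshold strategy* transmits exactly when $Z_i$ exceeds a threshold, and is determined by $p_i$. The next proposition adapts the best-equilibrium property of [3]. It is proved in Section V.

**Proposition 1.** Consider either capture model with monotone signals. If some threshold profile meets the demands, then there is a coordinatewise least such profile, and it is a Nash equilibrium.

## III. Single-Packet Capture

In this section $b>1$ and (F1) holds. Statements apply to both capture models unless one is specified.

### A. Equilibrium point analysis for a universal signal

We first divide the gains into levels. Put $a_1=0$. Choose $a_2$ so large that $\bar F(a_2)\le1/4$ and $\bar F(bx)\le\bar F(x)/4$ for all $x\ge a_2$.

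By (F1), for each integer $j\ge1$ there is an $x_j$, with $x_1=0$, such that $\bar F((1+1/j)x)\le\bar F(x)/j$ for $x\ge x_j$. For $k\ge2$, let $1/\eta_k$ be the largest $j\le\sqrt k$ with $x_j\le a_2b^{k-2}$, and set
$$a_{k+1}=b(1+3\eta_k)a_k .$$
Then $k^{-1/2}\le\eta_k\le1$, $\eta_k\to0$, and $\log_ba_k\sim k$. Moreover,
$$\bar F(a_{k+1})\le\tfrac14\bar F(a_k)\quad(k\ge1),\qquad \bar F((1+\eta_k)a_k)\le\eta_k\bar F(a_k)\quad(k\ge2). \tag{2}$$

*Level* $k$ is the interval $[a_k,a_{k+1})$. Its probability $\pi_k$ lies between $\frac34\bar F(a_k)$ and $\bar F(a_k)$. Put
$$w_k=2/k,\qquad c_k=w_k/\pi_k .$$
By (2), $c_{k+1}\ge\frac32c_k$. When $X_i$ is in level $k$, node $i$ receives the signal
$$Z_i=c_k/U_i, \tag{3}$$
where $U_i$ is an independent uniform variable on $(0,1)$, hidden from the node. This signal depends only on $F$ and $b$. It has the form of the index used in priority sampling [12].

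Given level $k$, the density of $Z_i$ is $c_kz^{-2}$ on $z>c_k$. Hence, given $Z_i=z$, the level is $k$ with probability proportional to $w_k\mathbf 1\{c_k<z\}$. Within a level, the law of the gain is unchanged. Raising $z$ only adds higher levels to this mixture, so the signal is monotone.

Write the threshold of node $i$ as $1/t_i$, with $t_i\ge0$. The probability that the node is in level $k$ and transmits is
$$\min\{\pi_k,\;t_iw_k\}. \tag{4}$$

**Theorem 1.** Let $b>1$, assume (F1), and give every node the signal (3).

(i) There is a function $\varepsilon(\delta)$, depending only on $F$, $b$ and $N$, with
$$\varepsilon(\delta)=\frac{2+o(1)}{\log_bQ(\delta)}\qquad(\delta\to0),$$
such that the following holds for every $n$. Every demand vector with $\max_i\rho_i\le\delta$ and $R\le1-\varepsilon(\delta)$ is met by a threshold profile. The least such profile is a Nash equilibrium.

(ii) Fix $R<1$ and let $\delta\to0$. At this equilibrium, $\Lambda\to-\ln(1-R)$. Under any CSI structure, every profile that meets the demands has $\Lambda\ge-\ln(1-R)-o(1)$.

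The proof uses three lemmas.

**Lemma 1.** If $\delta<1$, every profile that meets the demands satisfies
$$R\le\Lambda\sqrt\delta+1-\exp\!\big(-\Lambda/(1-\sqrt\delta)\big).$$

*Proof.* At most $\Lambda/\sqrt\delta$ nodes have $p_i>\sqrt\delta$, and their demands total at most $\Lambda\sqrt\delta$. The total throughput of the remaining nodes is at most the probability that at least one of them transmits. Apply $\ln(1-p)\ge-p/(1-p)$ to these nodes. ∎

Let $L$ be the highest level in which a packet is sent, with $L=0$ in an idle slot.

**Lemma 2.** There is a sequence $e_k=o(1/k)$ with the following property for all $n$ and all threshold profiles with $\sum_it_i\le1$. Given that no node other than $i$ transmits in a level $\ge k$, a packet of node $i$ with gain at least $a_k$ is lost with probability at most $e_k$. Moreover, uniformly over these profiles,
$$P(\text{no success}\mid L=k)\le\frac{1+o(1)}k\qquad(k\to\infty). \tag{5}$$

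*Proof.* It suffices to treat SINR capture and large $k$. Under the conditioning the other nodes remain independent. Their probabilities of transmitting in lower levels grow by a factor of at most $1/(1-\bar F(a_k))\le2$.

Let $Y_j$ be the gain received from node $j\ne i$, with $Y_j=0$ if it is silent. Put $I=\sum_jY_j$, $M=\max_jY_j$, $a=a_{k-1}$ and $\eta=\eta_{k-1}$. For large $k$ we have $N\le\eta a$. Since $a_k/b=(1+3\eta)a$, a loss implies $I\ge(1+2\eta)a$. Therefore either $M>(1+\eta)a$, or
$$\sum_{j\ne l}Y_jY_l\ge I(I-M)\ge\eta a^2 .$$

By (2) and (4), the first event has probability at most $\frac83w_{k-1}\eta=o(1/k)$. For the second event, note that
$$E[I]\le2\sum_{l<k}w_la_{l+1}\le2a_k\sum_{l<k}\frac2l\,b^{-(k-1-l)}=O(a/k).$$
By independence and Markov's inequality, its probability is at most $E[I]^2/(\eta a^2)=O(k^{-3/2})$. This proves the first claim.

Now condition only on there being no packet above level $k$. The number $H$ of packets in level $k$ is a sum of independent indicators $H_i$. Its mean is $\lambda\le w_k/(1-\bar F(a_{k+1}))$. We have
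$$2P(H\ge2)\le\sum_iP(H_i=1)\,P(H-H_i\ge1)\le\lambda P(H\ge1).$$
The left side of (5) is thus at most $\lambda/2+e_k$. ∎

Let $K$ be the largest integer with $\bar F(a_K)\ge K^2\delta$. By (2),
$$a_K\le Q(\delta)\le a_{K+1+\lceil\log_2(K+1)\rceil},$$
so $K\sim\log_bQ(\delta)$ as $\delta\to0$.

**Lemma 3.** Suppose that $\delta$ is sufficiently small, $\tau=\sum_it_i\le1$, and $r_i\le\delta$ for all $i$. Then at least one of the following holds.

(a) $t_ic_K\le1$ for all $i$, and $P(L\le k)\le\big(\frac{k+1}{K+1}\big)^{2\tau}$ for all $k<K$.

(b) $P(L<K)\le2/K^2$.

*Proof.* Suppose that $t_ic_K\le1$ for all $i$. By (4), the mean number of packets in level $l\le K$ is $\tau w_l$. Hence $P(L\le k)\le\exp(-2\tau\sum_{l=k+1}^K1/l)$, which gives (a).

Otherwise some node $i$ transmits whenever $X_i\ge a_K$. Lemma 2 gives
$$\delta\ge r_i\ge\bar F(a_K)\,P(L<K)\,(1-e_K),$$
and (b) follows once $e_K\le1/2$. ∎

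*Proof of Theorem 1.* (i) On the simplex $\{t\ge0:\sum_it_i=1\}$, consider the closed sets
$$A_i=\{t:\ r_i/\rho_i=\max_jr_j/\rho_j\}.$$
A node with $t_j=0$ has $r_j=0$. Thus the face spanned by any index set $S$ is covered by the sets $A_i$, $i\in S$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this property have a common point $t^*$. At $t^*$ we have $r_i=\theta\rho_i$ for all $i$ and some $\theta\ge0$.

Suppose that $\theta<1$. Then Lemma 3 applies with $\tau=1$, and both of its alternatives give
$$P(L\le k)\le(k+1)^2/K^2,\qquad 1\le k<K. \tag{6}$$
Consequently,
$$E\Big[\frac1{\max\{L,1\}}\Big]=\sum_{k\ge1}\frac{P(L\le k)}{k(k+1)}\le\frac1{K^2}\sum_{k<K}\frac{k+1}k+\frac1K=\frac{2+o(1)}K .$$
Given $\gamma>0$, choose $k_0$ so that the bound in (5) is at most $(1+\gamma)/k$ for $k>k_0$. By (6), $P(L\le k_0)=O(K^{-2})$. Since $\gamma$ is arbitrary,
$$P(\text{no success})\le\frac{2+o(1)}K . \tag{7}$$

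This bound does not involve $n$ or the individual demands, and we take it as $\varepsilon(\delta)$. For $\delta$ too large for Lemma 3, set $\varepsilon(\delta)=1$. Now $\theta R=\sum_ir_i\ge1-\varepsilon(\delta)\ge R$, a contradiction. So $t^*$ meets the demands, and Proposition 1 applies.

(ii) The lower bound follows from Lemma 1. At the least equilibrium we have $r_i=\rho_i$, and we may take $t\le t^*$, so that $\tau\le1$.

Choose $k_0$ so that the bound in (5) is at most $(1-R)/2$ for $k>k_0$. Since $P(\text{no success})=1-R$, we get $P(L\le k_0)\ge(1-R)/2$. For small $\delta$ this excludes alternative (b) of Lemma 3. Alternative (a) then forces $\tau\to0$.

For every fixed $k_1$, it follows that $P(1\le L\le k_1)\le\tau\sum_{k\le k_1}w_k\to0$. Together with (5), this shows that the probability of a busy slot without a success tends to zero. Hence $\prod_i(1-p_i)\to1-R$. Also, by (a),
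$$\max_ip_i\le c_K^{-1}\sum_{k\le K}w_k+\bar F(a_{K+1})\to0 .$$
Therefore $\Lambda\to-\ln(1-R)$. ∎

### B. Converse for arbitrary CSI

Define
$$K_n^+=\log_bQ(1/n),\qquad K_n^-=-\log_bQ(1-1/n).$$
These count the factors of $b$ by which the best and the worst of $n$ gains typically lie above and below one. Condition (F1) gives $K_n^+=O(\ln n)$, and (F2) gives $K_n^-=O(\ln n)$.

**Theorem 2.** Let $b>1$ and assume (F1). For each $n$, take any CSI structure and any Nash equilibrium, with demands satisfying $\delta K_n^+\to0$. The signals may differ between nodes and may depend on $n$ and on the demands. Then
$$R\le1-\frac{2-o(1)}{K_n^+}.$$

We first prove a bound that does not involve incentives.

**Lemma 4.** Consider any profile with $r_i\le\delta$ for all $i$ and $\sum_ir_i=1-\epsilon$. Fix $y>0$ and an integer $J\ge1$. Let $u_k$ be the probability that no transmitted packet has gain above $yb^k$. For every $\gamma>0$,
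$$\sqrt{u_J}-\sqrt{u_0}\le\sqrt{J\epsilon/2}+\gamma+\frac{\sqrt{2J(\delta+\epsilon^2)}+\epsilon}{2\gamma}. \tag{8}$$
In particular, if $J\to\infty$, $J\delta\to0$, $u_0\to0$ and $u_J\to1$, then $\liminf J\epsilon\ge2$.

*Proof.* Call $(yb^{k-1},yb^k]$ bin $k$, for $1\le k\le J$. Define two kinds of probabilities:

- $g_{ik}$ is the probability that the strongest packet is in bin $k$ and node $i$ is alone in that bin.
- $f_k$ is the probability that the strongest packet is in bin $k$ and the bin holds at least two packets.

Then $u_k-u_{k-1}=\sum_ig_{ik}+f_k$. No packet is decoded in the events counted by $f_k$, so $\sum_kf_k\le\epsilon$.

Fix $k$. Let $\alpha_j$ be the probability that node $j$ sends nothing above $yb^{k-1}$, and let $q_j$ be the probability that it sends in bin $k$. Then $u_{k-1}=\prod_j\alpha_j$ and $g_{ik}=q_i\prod_{j\ne i}\alpha_j$. For $i\ne j$, this gives
$$g_{ik}g_{jk}=u_{k-1}\,q_iq_j\prod_{l\ne i,j}\alpha_l .$$
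Summing over pairs, and writing $h_k^2=\sum_ig_{ik}^2$, we obtain
$$\Big(\sum_ig_{ik}\Big)^2\le h_k^2+2u_{k-1}f_k. \tag{9}$$

Let $d_i$ be the probability that node $i$ sends the unique strongest packet and that this packet is lost. Then $\sum_id_i\le\epsilon$ and $\sum_kg_{ik}\le r_i+d_i$. Hence
$$\sum_kh_k^2\le\sum_i(r_i+d_i)^2\le2(\delta+\epsilon^2). \tag{10}$$

Put $v_k=\sqrt{u_k+\gamma^2}$. The sum $v_k+v_{k-1}$ is at least $2\gamma$ and at least $2\sqrt{u_{k-1}}$. By (9),
$$v_k-v_{k-1}=\frac{\sum_ig_{ik}+f_k}{v_k+v_{k-1}}\le\sqrt{f_k/2}+\frac{h_k+f_k}{2\gamma}.$$
Sum over $k$, and apply the Cauchy–Schwarz inequality and (10). Since $v_J-v_0\ge\sqrt{u_J}-\sqrt{u_0}-\gamma$, this gives (8).

For the last claim, take a subsequence on which $J\epsilon$ has a finite limit. The last term of (8) tends to zero along it. Then let $\gamma\to0$. ∎

*Proof of Theorem 2.* Put $\epsilon=1-R$. We may restrict attention to subsequences on which $\epsilon K_n^+$ is bounded, so that $\epsilon\to0$. Use Lemma 4 with $y=1$ and $J=\lceil K_n^+\rceil+1$. By (F1),
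$$1-u_J\le n\bar F(bQ(1/n))\to0 .$$
It remains to show that $u_0\to0$.

With probability at least $u_0-\epsilon$, a slot has a success and no transmitted gain above one. Under SINR capture, the total received power in such a slot, including noise, is at most $1+1/b<2$. In either model, the packets of the nodes other than $i$ in such a slot would not block a packet of gain above $2b$. Thus
$$E[\sigma_i(X_i)]\ge\bar F(2b)(u_0-\epsilon).$$
Summing (1) over $i$ gives $\Lambda\bar F(2b)(u_0-\epsilon)\le1$. Since $R\to1$ and $\delta\to0$, Lemma 1 gives $\Lambda\to\infty$. Hence $u_0\to0$. ∎

### C. Selfish versus cooperative nodes

Consider $n$ equal demands. Let $S_n^{\rm self}$ be the supremum of the total demand over all CSI structures and their Nash equilibria. Let $S_n^{\rm coop}$ be its supremum over all profiles with perfect CSI that meet the demands. A node with perfect CSI can simulate any signal, so $S_n^{\rm self}\le S_n^{\rm coop}$.

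**Theorem 3.** Let $b>1$ and assume (F1). As $n\to\infty$:

(i) $1-S_n^{\rm self}\sim2/K_n^+$ in both capture models.

(ii) $1-S_n^{\rm coop}\sim2/K_n^+$ under SINR capture with $N>0$.

(iii) If (F2) also holds, $1-S_n^{\rm coop}\sim2/(K_n^++K_n^-)$ under power capture, and under SINR capture with $N=0$.

*Proof.* Part (i) follows from Theorems 1 and 2 with $\delta=1/n$. Parts (ii) and (iii) are proved in Appendix A. ∎

*Discussion:*

1. Without noise, cooperative nodes use deep fades as additional power levels. No signal lets selfish nodes gain from them to first order. For Rayleigh fading, $K_n^+=\ln\ln n/\ln b$ and $K_n^-\sim\ln n/\ln b$. For lognormal fading, $K_n^+\sim K_n^-$, so selfishness asymptotically doubles the gap.
2. Theorems 1 and 2 also match for heterogeneous demands with $\delta=O(1/n)$. Under Rayleigh fading they match for $\delta=n^{-\gamma}$, with any fixed $\gamma\in(0,1]$.
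3. For Rayleigh fading and noise-free SINR capture, the symmetric throughputs in [4] are $np(1-\frac{bp}{1+b})^{n-1}$ without CSI and $n[(1-p+\frac{p^{b+1}}{b+1})^{n-1}-(1-p)^n]$ with perfect CSI. The latter exceeds $np(1-p)^{n-1}$ by at most $n^2p^{b+1}(1-p/2)^{n-2}=O(n^{1-b})$. Maximizing over $p$ gives the first two rows of the table.
4. The convergence to full throughput is slow, and the expansions are not estimates for small networks. Theorem 2 shows that no local signal can speed it up.

## IV. General Receivers

### A. Reception model

A receiver maps a finite list of positive gains and a noise level to the set of decoded packets. The map is measurable and does not depend on the order of the list. We assume the following.

- **(R1)** Multiplying all gains and the noise by a common positive factor does not change the decoded set.
- **(R2)** A decoded packet remains decoded if another packet is deleted or the noise is lowered.
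- **(R3)** A packet decoded without noise remains decoded after a sufficiently small perturbation of the gains, together with the addition of noise and further packets of sufficiently small total power.
- **(R4)** There are an integer $m$ and a number $\beta>1$ such that a packet of gain $x$ is lost whenever at least $m$ other packets have gain at least $x/\beta$.

By (R4), at most $m$ packets are decoded in a slot.

The assumptions hold for power capture with $b>1$, taking $m=1$ and $\beta=b$. They also hold for SINR capture with any $b>0$ and any fixed number $J\ge1$ of decoding rounds, where decoded packets are cancelled between rounds. Properties (R1)–(R3) follow by induction over the rounds. Each round decodes at most $\lceil1/b\rceil$ packets, so (R4) holds with $\beta=2$ and $m=J\lceil1/b\rceil+\lceil2/b\rceil$.

For a finite measure $\nu$ on $(0,\infty)$, let $C(\nu)$ be the mean number of packets decoded without noise when the gains form a Poisson process of intensity $\nu$. Define
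$$C=\sup_\nu C(\nu).$$
This number depends only on the receiver.

### B. Equilibrium point analysis with one bit of CSI

**Theorem 4.** Assume (R1)–(R4), and let $F$ and $N$ be as in Section II. Conditions (F1) and (F2) are not needed.

(i) For every $R\in(0,C)$ there are a randomized one-bit signal, the same for all nodes, and a number $\delta_0>0$ with the following property. Every demand vector with total $R$ and $\max_i\rho_i\le\delta_0$ has a Nash equilibrium.

(ii) Suppose that the nodes choose whether to transmit, and at what received power, independently of one another and by arbitrary rules. If they meet demands with $\delta\to0$, then $\limsup R\le C$.

*Proof.* See Appendix B. ∎

In this limit, selfish nodes with fixed power and one bit of CSI match cooperative nodes with unlimited power control.

SIC creates a new incentive problem. A weak packet can be decoded after stronger ones are cancelled, so a node may profit from transmitting when told to wait. The signal in the proof prevents this by pooling the useful gains with a crowded lower layer that blocks such packets.

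## V. Distributed Algorithms

The update rule in [4], run synchronously with exact throughputs, is
$$p_i(l+1)=p_i(l)+\gamma_l\big[\min\{1,T_i(p(l))\}-p_i(l)\big],\qquad T_i(p)=\frac{\rho_i\,p_i}{r_i(p)}, \tag{11}$$
with $p_i(0)=\rho_i$. Assume that $0<\gamma_l\le1$ and $\sum_l\gamma_l=\infty$. The following proof shows that (11) converges to the equilibrium of Proposition 1, and hence to that of Theorem 1.

*Proof of Proposition 1.* In both capture models $\sigma_i$ is nondecreasing. For a monotone signal, $E[\sigma_i(X_i)\mid Z_i=z]$ is therefore nondecreasing in $z$. This has two consequences:

- Among strategies with a given $p_i$, the threshold strategy maximizes $r_i$.
- For threshold profiles, $r_i(p)/p_i$ is nonincreasing in $p_i$.

The ratio $r_i(p)/p_i$ is also continuous, and it is nonincreasing in every other $p_j$.

Let $p^*$ be a threshold profile that meets the demands. On the box $\rho\le p\le p^*$ we have $\rho_i/p_i^*\le r_i(p)/p_i\le1$. Thus $T$ is a continuous, order-preserving map of this box into itself. By induction,
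$$p(l)\le p(l+1)\le T(p(l))\le T(p(l+1))\le p^* .$$
The iterates converge to some $p^\circ$. Since $\sum_l\gamma_l=\infty$, we have $T(p^\circ)=p^\circ$, that is, $r_i(p^\circ)=\rho_i$. The iterates do not depend on $p^*$, so $p^\circ$ is the least threshold profile that meets the demands.

If some node could meet its demand with a smaller probability, it could do so with a threshold strategy. This change would not hurt the other nodes, which contradicts the minimality of $p^\circ$. ∎

## VI. Conclusion

In large networks with small individual demands, the throughput lost in the paradox of [4] can be recovered by designing the CSI, provided that the nodes see only the designed signal. For $b>1$ and fading that satisfies (F1), one fixed signal gives the optimal first-order throughput gap when demands are $O(1/n)$. For a fixed total demand below one, it gives asymptotically minimum power. For receivers satisfying (R1)–(R4), one bit suffices to approach the cooperative capacity.

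These results concern the existence of good equilibria, and worse ones may coexist with them. Convergence is proved only for the equilibrium of Proposition 1, with exact throughput measurements. The best signal for a given finite $n$ and the value of $C$ for multipacket receivers are not determined here.

## Appendix

### A. Proof of Theorem 3 (ii) and (iii)

*Lower bounds on the gap.* Thin the profile so that $r_i=\rho_i\le1/n$. As before, we may assume that $\epsilon=1-R\to0$. Apply Lemma 4 with $J$ the least integer such that $yb^J\ge bQ(1/n)$. Then $u_J\to1$.

For (ii), take $y=bN$. Every decoded packet has gain above $y$, so $u_0\le\epsilon$. Here $J\sim K_n^+$.

For (iii), take $y=b^{-j}Q(1-1/n)$ with $j=\lceil\sqrt{K_n^+}\rceil$. By (F2), $nF(y)\to0$. Hence $u_0\le\epsilon+nF(y)\to0$. Here $J\sim K_n^++K_n^-$.

In both cases $J/n\to0$, so $\liminf J\epsilon\ge2$.

*Upper bounds on the gap.* For (ii), use $S_n^{\rm self}\le S_n^{\rm coop}$.

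For (iii), fix $\eta\in(0,1)$. By (F1), (F2) and the strict monotonicity and continuity of $F$, there is a $\kappa\in(0,1)$ such that
$$P(y\le X\le(1+\eta)y)\ge\kappa\min\{F(y),\bar F(y)\}\qquad\text{for all }y>0 .$$
Put $A=2/\kappa$. Take a longest progression $y_1<\dots<y_J$ of ratio $b(1+2\eta)$ in $[Q(1-A/n),Q(A/n)]$. By (F1) and (F2), replacing $A$ by $1$ changes the logarithms of these endpoints by $O(1)$. Hence
$$J\sim\frac{K_n^++K_n^-}{1+\log_b(1+2\eta)} .$$

The windows $[y_k,(1+\eta)y_k]$ are disjoint, and each has probability at least $2/n$. Each node can therefore transmit in window $k$ with overall probability $w_k/n$, and remain silent outside the windows. Let $L$ now denote the highest occupied window. Then (6) holds with $J$ in place of $K$.

The proof of Lemma 2 applies to the windows, with $a=y_{k-1}$. The conditioning changes probabilities by a factor $1+O(\ln J/n)$. The event $M>(1+\eta)a$ is impossible. The second event in that proof has probability $O(k^{-2})$, with a constant depending on $b$ and $\eta$. Thus (5) holds as $k,n\to\infty$, and the calculation leading to (7) gives a gap of at most $(2+o(1))/J$. All nodes have the same throughput by symmetry. Finally, let $\eta\to0$. ∎

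### B. Proof of Theorem 4

We use Le Cam's coupling [13]. If each node $i$ independently contributes one point with probability $p_i$, the resulting configuration is within total variation distance $\sum_ip_i^2$ of the Poisson process with the same intensity.

**Part (i).**

*Step 1: the signal.* Choose $\nu$ with $C(\nu)>R$. Round the gains to increasingly fine and wide finite grids. By (R3) and Fatou's lemma, the inequality survives for some grid. We may therefore assume that $\nu$ has masses $\nu_1,\dots,\nu_J$ at distinct points $x_1,\dots,x_J$. Write $|\nu|$ for its total mass.

Let $\psi(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is less than $m$. For $B>1$, put $\Lambda_1=\sqrt B$ and $\Lambda_2=B+|\nu|$. Fix $B$ so large that
$$\Lambda_1\big(|\nu|/\Lambda_2+\psi(\Lambda_1)\big)<R,\qquad \psi(\Lambda_1)<\frac R{3\Lambda_2}. \tag{12}$$

For small $\eta>0$, put $x_0=\eta$ and $\nu_0=B$. Define the disjoint windows
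$$W_j=[\eta^{-2}x_j,\ (1+\eta)\eta^{-2}x_j],\qquad 0\le j\le J.$$
Let $\omega$ be the probability law that selects $W_j$ with probability $\nu_j/\Lambda_2$ and then draws $X$ conditioned on $W_j$.

Let $g(\lambda)$ be the success probability of a packet with law $\omega$ against a Poisson process of intensity $\lambda\omega$ and noise $N$. By the Palm formula for Poisson processes, $\lambda g(\lambda)$ is the mean number of packets decoded in that process.

Take $\lambda=\Lambda_2$, multiply all powers by $\eta^2$, and let $\eta\to0$. The numbers of packets in the windows have laws that do not depend on $\eta$. The gains in $W_j$ tend to $x_j$ for $j\ge1$. The noise and the total power in $W_0$ tend to zero. By (R1), (R3) and Fatou's lemma,
$$\liminf_{\eta\to0}\Lambda_2g(\Lambda_2)\ge C(\nu)>R.$$
Fix $\eta\le\beta-1$ so small that $W_0$ is the lowest window and
$$g(\Lambda_2)>\frac R{\Lambda_2},\qquad\bar F(1/\eta)<\frac R{3\Lambda_2}. \tag{13}$$
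By (R4), a packet in $W_0$ is lost whenever at least $m$ other packets from the windows are present. Hence (12) gives
$$g(\Lambda_1)\le|\nu|/\Lambda_2+\psi(\Lambda_1)<R/\Lambda_1 . \tag{14}$$

If $X_i\in W_j$, set $Z_i=1$ with probability $\kappa\nu_j/P(X\in W_j)$. In all other cases set $Z_i=0$. Here $\kappa>0$ is small enough for these numbers to be probabilities. Then $P(Z_i=1)=\kappa\Lambda_2$, and the law of $X_i$ given $Z_i=1$ is $\omega$.

*Step 2: meeting the demands exactly.* Let node $i$ transmit only when $Z_i=1$, with overall probability $p_i\le\kappa\Lambda_2$. Then $r_i=p_ig_i(p)$, where $g_i$ is its success probability given $Z_i=1$. The function $g_i$ is continuous and does not depend on $p_i$. By (R2), it is nonincreasing.

Put $p^-=\Lambda_1\rho/R$ and $p^+=\Lambda_2\rho/R$. These are admissible when $\delta\le\kappa R$. By Le Cam's coupling, uniformly in $i$,
$$g_i(p^-)=g(\Lambda_1)+O(\delta),\qquad g_i(p^+)=g(\Lambda_2)+O(\delta).$$
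For small $\delta$, (13) and (14) therefore give
$$R/\Lambda_2<g_i(p)<R/\Lambda_1\qquad\text{for }p^-\le p\le p^+ .$$
The map $p\mapsto(\rho_i/g_i(p))_i$ thus sends this box into itself. By Brouwer's theorem it has a fixed point, at which $r_i=\rho_i$ for all $i$.

*Step 3: incentives.* The event $Z_i=1$ implies $X_i\ge1/\eta$. Hence $P(X_i\ge1/\eta\mid Z_i=0)\le\bar F(1/\eta)$.

A packet with gain below $1/\eta$ is weaker than every packet of the other nodes. By (R4), it is decoded only if fewer than $m$ of them transmit. Since $p\ge p^-$, this has probability at most $\psi(\Lambda_1)+O(\delta)$.

By (12) and (13), the success probability given $Z_i=0$ is less than $2R/(3\Lambda_2)+O(\delta)$. For small $\delta$, this is below $g_i(p)$. Any strategy of node $i$ with transmission probability $p_i'$ therefore has throughput at most $p_i'g_i(p)$. So $p_i=\rho_i/g_i(p)$ is minimal, and the profile is a Nash equilibrium.

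**Part (ii).** By (R2), we may thin the profile so that $r_i=\rho_i$. Fix $A>m$. If the mean number of packets is at most $A$, call every packet *strong*. Otherwise, call a packet strong if its gain is above a cutoff chosen so that the mean number of strong packets is $A$. Packets exactly at the cutoff are classified by independent randomization.

By (R4), a packet that is not strong is decoded only if fewer than $m$ strong packets are present. By Chebyshev's inequality, such packets contribute at most $mA/(A-m)^2$ to the throughput.

At most $A/\sqrt\delta$ nodes send a strong packet with probability above $\sqrt\delta$. These nodes contribute at most $A\sqrt\delta$.

Delete these nodes, all packets that are not strong, and the noise. By (R2), no remaining packet is hurt. The remaining configuration is within total variation distance $A\sqrt\delta$ of a Poisson process. Hence
$$R\le C+(m+1)A\sqrt\delta+\frac{mA}{(A-m)^2}.$$
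Let $\delta\to0$, and then let $A\to\infty$. ∎

## References

[1] Y. Jin and G. Kesidis, "Equilibria of a noncooperative game for heterogeneous users of an ALOHA network," *IEEE Commun. Lett.*, vol. 6, 2002.

[2] I. Menache and N. Shimkin, "Rate-based equilibria in collision channels with fading," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[3] I. Menache and N. Shimkin, "Decentralized rate regulation in random access channels," in *Proc. IEEE INFOCOM*, 2008.

[4] F.-T. Hsu and H.-J. Su, "Random access game in fading channels with capture: Equilibria and Braess-like paradoxes," arXiv:1003.0090, 2010.

[5] J. J. Metzner, "On improving utilization in ALOHA networks," *IEEE Trans. Commun.*, vol. 24, 1976.

[6] R. O. LaMaire, A. Krishna, and M. Zorzi, "On the randomization of transmitter power levels to increase throughput in multiple access radio systems," *Wireless Networks*, vol. 4, 1998.

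[7] S. Adireddy and L. Tong, "Exploiting decentralized channel state information for random access," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] J. Choi, "NOMA based random access with multichannel ALOHA," arXiv:1706.08799, 2017.

[9] L. Canzian, Y. Xiao, M. Zorzi, and M. van der Schaar, "Pricing and intervention in slotted-Aloha: Technical report," arXiv:1211.3677, 2012.

[10] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[11] S. Das, E. Kamenica, and R. Mirka, "Reducing congestion through information design," in *Proc. Allerton Conf.*, 2017.

[12] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, vol. 54, 2007.

[13] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.
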